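# Long memory in Affine-Invariant Ornstein–Uhlenbeck diffusions of large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary Ornstein–Uhlenbeck process of $n\times n$ covariance matrices under the Affine-Invariant metric, as $n$ grows with the reversion rate and the diffusivity fixed. When the means are the leading blocks of a trace-class operator, the process converges to a process of covariance operators, and the family of limits is closed under all bounded linear maps. The model then has long memory, unlike its Log-Euclidean counterpart. At lags $1\ll t\ll n^2$, the log-variance of every portfolio has autocovariance asymptotic to a constant times $t^{-1/2}$, and its rescaled time integral converges to fractional Brownian motion with Hurst index $3/4$. From the returns of a fixed set of assets over $T$ periods, with $n\gg\sqrt T\log^2T$, their mean covariance can be estimated at rate $T^{-1/4}$ and, up to a factor $\log T$, no faster.

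## 1 Introduction

Our subject is the behaviour of mean-reverting diffusions of covariance matrices when the number of assets is large. M. N. Bui, Y. Pokern & P. Dellaportas [5] introduced Ornstein–Uhlenbeck (OU) processes on the cone $\mathcal{SP}(n)$ of positive definite matrices, for the Log-Euclidean (LE) and the Affine-Invariant (AI) metrics. They carried out Bayesian inference for $n=2,3$ and found the two models to be similar away from the boundary of the cone. They also singled out the dependence of covariances across time scales as a central practical question. This leaves open whether the AI model has a limit as assets are added, what it implies for one portfolio over long horizons, and how quickly its parameters can be learned.

Realized volatilities are often reported to have hyperbolically decaying autocorrelations [1], although the evidence is debated [12]. Such decay is usually built into a model, through fractional noise [10] or by aggregating autoregressions with heterogeneous persistence [15]. G. Chevillon et al. [8] and S. M. Schennach [27] showed that it also arises in large linear systems with suitable coefficient matrices. An OU process with a single reversion rate $\theta$ seems an unlikely source of it. Under the LE metric the matrix logarithm is a Euclidean OU process [5, Theorem 1], so every autocorrelation is at most $e^{-\theta t}$ in every dimension.

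The stationary law of the AI process is the Riemannian Gaussian distribution of S. Said et al. [24]. Its eigenvalues form a Stieltjes–Wigert ensemble, whose large-$n$ behaviour is studied in [11, 25, 26]. In particular, P. J. Forrester [11] describes the edge limit in the complex case. These results are static. The AI distance itself does not extend to general trace-class operators [23], so the definition in [5] cannot simply be repeated in infinite dimensions.

We keep $\theta$ and the diffusivity $\sigma$ fixed and show that the stationary AI process nevertheless has a limit on covariance operators (Theorem 1). We then obtain the exact asymptotics of the autocovariance for smooth statistics of a fixed block, at lags up to order $n^2$ (Theorem 2). For every nonzero $v\in\mathbb R^n$ this gives
$$\operatorname{Cov}\big(\log v^TX_0v,\ \log v^TX_tv\big)\sim\frac{2}{\sqrt{\pi Dt}}\qquad(1\ll t\ll n^2),$$
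where $D\in(0,\infty)$ depends only on $\theta$ and $\sigma$. In high dimensions, the choice of metric is therefore a choice between short and long memory. In the same range, time integrals converge to fractional Brownian motion (Theorem 3). The optimal rate for estimating the mean from the returns of a fixed set of assets becomes $T^{-1/4}$, up to a logarithm, once $n\gg\sqrt T\log^2T$ (Theorem 4).

The mechanism is as follows. Negative curvature pushes the log-eigenvalues apart until they fluctuate around a lattice of fixed spacing. Two eigenvectors mix at a rate that is exponentially small in their distance along this lattice. The squared loadings of a portfolio on the eigenvectors thus form a conserved quantity which diffuses in one dimension, and the variance of the portfolio reads that quantity at one end of the lattice.

Several of our tools come from elsewhere. The random walk describing squared loadings is the one-particle eigenvector moment flow of P. Bourgade & H.-T. Yau [4]; the same duality appears in [13]. The index $3/4$ is known for exclusion processes from the work of C. Kipnis [17], S. Sethuraman [28] and P. Gonçalves & M. Jara [14]. We follow their strategy of replacing a local observable by the conserved density, using the resolvent norms of [18]. Their theorems do not apply here, and neither do results on dynamical random conductances such as [3]: our jump rates have infinite range, are not integrable and are not translation invariant. We handle them by using the fast mixing of the eigenvalues. All proofs are in the Supplementary Material.

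## 2 Riemannian geometry for large covariance matrices

### 2.1 Preliminaries

The AI norm of a symmetric matrix $S$ at $P\in\mathcal{SP}(n)$ is $\|P^{-1/2}SP^{-1/2}\|_F$. We write $d_{\rm AI}$ for the associated distance and $\Delta$ for the Laplace–Beltrami operator. The OU process of [5], with parameters $\theta,\sigma>0$ and point of attraction $M$, is the non-explosive diffusion $X_t$ with generator
$$\frac{\sigma^2}{2}\Delta-\frac\theta2\,\nabla d^2_{\rm AI}(\cdot,M)\cdot\nabla .$$
It is reversible for the density proportional to $\exp\{-d^2_{\rm AI}(\cdot,M)/2\tau\}$, where
$$\tau=\sigma^2/(2\theta).$$
Throughout the paper, $X$ is started from this law.

The maps $P\mapsto RPR^T$ with $R$ invertible are isometries. Hence $\mathbb EX_t=b_nM$ for a scalar $b_n$ depending only on $n$ and $\tau$. We use the mean $\Sigma=b_nM$ as the parameter in place of $M$. If $X$ has mean $\Sigma$, then $RXR^T$ is the OU process with mean $R\Sigma R^T$.

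Both $\theta$ and $\sigma$ have a meaning that does not depend on $n$, which is why we hold them fixed. The function $\log v^TPv$ has a gradient of norm one, so the log-variance of every portfolio has quadratic variation $\sigma^2t$. The process $\log\det X_t$ is a scalar OU process with rate $\theta$.

### 2.2 Eigenvalues and eigenvectors

We use the polar decomposition of J. R. Norris et al. [21]. A linear time change makes $\sigma^2=2$ and $\theta=1/\tau$. Suppose first that $M=I$, and let $\lambda_1>\dots>\lambda_n$ be the log-eigenvalues. They never collide, because matrices with a repeated eigenvalue have codimension two. If $\omega_{ij}$ is the infinitesimal rotation angle between the $i$th and $j$th eigenvectors, the metric is
$$\sum_i d\lambda_i^2+8\sum_{i<j}\sinh^2\Big(\frac{\lambda_i-\lambda_j}{2}\Big)\omega_{ij}^2 .$$
Put
$$x_i=\lambda_i-\frac{\tau(n+1)}2,\qquad z_i=x_i+\tau i,\qquad F(u)=\frac1{e^u-1},\qquad c_{ij}=\frac1{4\sinh^2((x_i-x_j)/2)} .$$
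Writing the generator in these coordinates gives
$$dx_i=\sqrt2\,dB_i+\Big(-\frac{z_i}\tau+\sum_{j\ne i}\operatorname{sgn}(j-i)F(|x_i-x_j|)\Big)dt,\tag{1}$$
with stationary law
$$\mu(dx)\propto\exp\Big(-\sum_i\frac{z_i^2}{2\tau}\Big)\prod_{i<j}\big(1-e^{-(x_i-x_j)}\big)\,dx\quad\text{on }\{x_1>\dots>x_n\}.\tag{2}$$
The eigenvectors are mixed by the orthogonal matrix $O_t$, with $O_0=I$, each of whose columns solves
$$dv_i=\sum_{j\ne i}\sqrt{c_{ij}}\,v_j\,dB_{ij}-\frac12\sum_{j\ne i}c_{ij}\,v_i\,dt .\tag{3}$$
Here the $B_i$ and the $B_{ij}=-B_{ji}$, $i<j$, are independent standard Brownian motions. The process with mean $\Sigma=I$ is therefore
$$X_t=\frac1{\kappa_n}\sum_{i=1}^ne^{x_i(t)}u_i(t)u_i(t)^T,\qquad u_i(t)=\sum_jO_t(i,j)u_j,\qquad\kappa_n=\mathbb E\sum_ie^{x_i},\tag{4}$$
where the $u_j$ are the rows of $\sqrt n$ times an independent Haar orthogonal matrix. In (1)–(3), the dimension enters only through the range of the indices.

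## 3 Stochastic processes on $\mathcal{SP}(n)$ as $n$ grows

### 3.1 The OU class on covariance operators

**Theorem 1.** *Fix $\theta,\sigma>0$. There are processes $x_1(t)>x_2(t)>\cdots$ and random orthogonal operators $O_t$ on $\ell^2$ with the following properties. For a positive trace-class operator $\Sigma$ on a real separable Hilbert space, of finite or infinite dimension, take i.i.d. $N(0,\Sigma)$ vectors $\xi_j$ independent of $(x,O)$, and set*
$$X^\Sigma_t=\frac1\kappa\sum_{i\ge1}e^{x_i(t)}\,\xi_i(t)\otimes\xi_i(t),\qquad\xi_i(t)=\sum_{j\ge1}O_t(i,j)\xi_j,\qquad\kappa=\mathbb E\sum_ie^{x_i}.\tag{5}$$

*(i) Let $\Sigma$ be injective on $\ell^2$, and let $X^n$ be the stationary AI OU process whose mean is the leading $n\times n$ block of $\Sigma$, padded with zeros. Then $X^n$ converges in law to $X^\Sigma$, locally uniformly in time and in trace norm.*

*(ii) $X^\Sigma$ is stationary and reversible, has mean $\Sigma$, and has a continuous version. For every bounded linear map $R$, invertible or not, $RX^\Sigma R^*$ has the law of $X^{R\Sigma R^*}$.*

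By (ii), dropping assets or grouping them into portfolios keeps the limit in the same family, with the same $\theta$ and $\sigma$. At a fixed time, (5) has the form familiar from invariant measures on infinite matrices [22]. The proof is in Subsection S3.

### 3.2 Long memory

Fix $k\ge1$ and $\Sigma\in\mathcal{SP}(k)$. For $n\ge k$, let $Y^n_t$ be the leading $k\times k$ block of a stationary AI OU process on $\mathcal{SP}(n)$ whose mean has leading block $\Sigma$. A Cholesky factorisation shows that the law of $Y^n$ does not depend on the rest of the mean. Put $Y^\infty=X^\Sigma$.

Call $f\in C^2(\mathcal{SP}(k))$ *admissible* if $f$ and its first and second partial derivatives are bounded by a polynomial in $\|P\|+\|P^{-1}\|$. Examples are covariances, correlations, log-variances and entries of the precision matrix. Writing $f'$ for the Frobenius gradient, define
$$m_f(\Sigma)=\mathbb Ef(X_0^\Sigma),\qquad a_f=\big\|\Sigma^{1/2}m_f'(\Sigma)\Sigma^{1/2}\big\|_F^2 .$$
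Thus $a_f$ is the squared AI norm of the gradient of $m_f$. Finally, let
$$\mathcal K_L(u)=\frac2L\sum_{j\ge1}e^{-\pi^2j^2u/L^2}\quad(0<L<\infty),\qquad\mathcal K_\infty(u)=\lim_{L\to\infty}\mathcal K_L(u)=\frac1{\sqrt{\pi u}} .$$

**Theorem 2.** *For all $\theta,\sigma>0$ there is $D\in(0,\infty)$ such that, for every $k$, $\Sigma$, admissible $f$ and $C_0<\infty$,*
$$\operatorname{Cov}\big(f(Y^n_0),f(Y^n_t)\big)=2a_f\,\mathcal K_n(Dt)+o(t^{-1/2})\qquad\text{as }t\to\infty,$$
*uniformly over $n\le\infty$ with $t\le C_0n^2$. In particular, if $a_f\ne0$, $t\to\infty$ and $t/n^2\to0$, the covariance is asymptotic to $2a_f/\sqrt{\pi Dt}$.*

For $f(P)=\log v^TPv$, Theorem 1(ii) gives $m_f(\Sigma)=\log v^T\Sigma v+\text{const}$, so $a_f=1$. By affine invariance this covers every portfolio of the $n$ assets. For $f=\log\det$ we get $a_f=k$. Thus each principal minor of fixed size has long memory, although the full log-determinant is an ordinary OU process.

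**Theorem 3.** *Let $f$ be admissible, and let $T\to\infty$ with $T/n^2\to0$, where $n=\infty$ is allowed. Then*
$$\Big(T^{-3/4}\int_0^{Tu}\big\{f(Y^n_s)-\mathbb Ef(Y^n_0)\big\}\,ds\Big)_{u\ge0}\ \Longrightarrow\ \Big(\frac{16\,a_f}{3\sqrt{\pi D}}\Big)^{1/2}B^{3/4}$$
*in $C[0,\infty)$, where $B^{3/4}$ is standard fractional Brownian motion with Hurst index $3/4$.*

Theorem 2 is proved in Subsections S4–S5 and Theorem 3 in Subsection S6.

## 4 Parameter estimation

Theorem 3 shows that time averages converge slowly. We now show that a likelihood-based or Bayesian method cannot do substantially better.

Suppose that at each time $j=1,\dots,T$ we observe $\nu$ return vectors $r_{j1},\dots,r_{j\nu}$ of the first $k$ assets. Given $Y^n$, they are independent and $r_{jl}\sim N(0,Y^n_j)$. The case $\nu=1$ corresponds to daily returns, and realized covariances are functions of the data with $\nu$ large. Let $\mathbb P_\Sigma$ be the law of the data, with $\theta$ and $\sigma$ known.

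**Theorem 4.** *Fix $k,\theta,\sigma$ and $b<\infty$. Let $T\to\infty$ with $1\le\nu\le T^b$ and $n/(\sqrt T\log^2T)\to\infty$, where $n=\infty$ is allowed.*

*(i) The sample covariance $\widehat\Sigma=(\nu T)^{-1}\sum r_{jl}r_{jl}^T$ satisfies, uniformly in $\Sigma$,*
$$\mathbb E_\Sigma\big\|\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I\big\|_F^2=O(T^{-1/2}).$$

*(ii) If $d_{\rm AI}(\Sigma_T,\Sigma_T')=o(T^{-1/4}/\log T)$, then $\|\mathbb P_{\Sigma_T}-\mathbb P_{\Sigma_T'}\|_{\rm TV}\to0$.*

**Corollary 1.** *In the setting of Theorem 4, let $\varepsilon_T=o(T^{-1/4}/\log T)$ be positive and let $\mathcal U\subset\mathcal{SP}(k)$ be open and nonempty. Let $\Pi_T$ be any data-dependent probability measure, such as a posterior or the point mass at an estimator. Then*
$$\inf_{\Sigma\in\mathcal U}\ \mathbb E_\Sigma\,\Pi_T\{\Sigma':d_{\rm AI}(\Sigma',\Sigma)\le\varepsilon_T\}\to0 .$$

The proofs are in Subsection S7.

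## 5 Discussion

The LE and AI models have the same parameters, but they make different predictions when many assets are present. Under the AI metric, one reversion rate produces a power law over all lags $1\ll t\ll n^2$. The assets that are not observed then slow down inference about those that are, and polynomially many intraday returns do not remove this effect.

The results have some restrictions. With $\tau$ fixed, the eigenvalues of $\Sigma^{-1}X_t$ decay geometrically, so the model describes a market dominated by a few moving factors. The regime $\tau\asymp1/n$ is not covered. The constant $D$ is given as a limit, in (S7), and not in closed form. The lower bound concerns returns rather than exact observations of $Y^n$, and it differs from the upper bound by a factor $\log T$. Finally, the exponent corresponds to a fractional integration order of $1/4$, and we do not claim that this value fits any particular data set.

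## Supplementary material

We take $\sigma^2=2$. The general case follows by a time change, which multiplies $D$ by $\sigma^2/2$. Positive constants $c,C$ may depend on the fixed quantities, such as $\tau,k,f$, and on any subscript shown. They never depend on the number of particles. We use two groups of standard facts.

**(F1)** *Log-concavity* [2, 19]. Suppose a probability measure on a convex set has density $e^{-V}$ with $\operatorname{Hess}V\ge\tau^{-1}I$. Then $\operatorname{Var}h\le\tau\,\mathbb E|\nabla h|^2$ and $\mathbb Ee^{\langle a,x-\mathbb Ex\rangle}\le e^{\tau|a|^2/2}$, and nonzero linear functionals have log-concave densities. A log-concave probability density $\varrho$ on $(0,\infty)$ with mean $a$ satisfies $\int u^2\varrho\le2a^2$, $\int_a^\infty\varrho\ge1/e$ and $\varrho(u)\le C/|u-a|$.

**(F2)** *The forward–backward martingale decomposition* [20, 7] *and the Burkholder–Rosenthal inequality* [6, 16]. Let $Z$ be a conservative Markov process started from a finite reversible measure. Let $h$ be in the domain of its Dirichlet form, and let $\mathcal M$ be the martingale part of $h(Z)$. For $p\ge2$,
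$$\Big\|\sup_{s\le t}|h(Z_s)-h(Z_0)|\Big\|_p\le\frac32\Big\|\sup_{s\le t}|\mathcal M_s|\Big\|_p\le Cp\Big(\mathbb E\langle\mathcal M\rangle_t^{p/2}+\mathbb E\sum_{s\le t}|\mathcal M_s-\mathcal M_{s-}|^p\Big)^{1/p}.$$

The finite systems below neither explode nor have collisions, so their Dirichlet forms are the closures of the stated forms on smooth compactly supported functions.

### S1 The eigenvalues

Take two-sided Brownian motions $B_i$, $B_{ij}$ for all $i,j\in\mathbb Z$. For a finite interval $J\subset\mathbb Z$, consider (1)–(3) with indices in $J$. The measure (2) satisfies (F1), and two solutions of (1) with the same noise approach each other at rate $e^{-t/\tau}$. Hence there is a unique stationary solution $x^J$ that is a function of the past increments of $(B_i)_{i\in J}$. Let $O^J$ be the corresponding flow. The law of $(z^J,O^J)$ is covariant under shifts of $J$.

**Lemma S1.** *The following hold uniformly in $J$ and in the indices.*

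*(a) $\pi_m:=\sum_{i\le m<j}\mathbb EF(x_i-x_j)\le C$.*

*(b) $\mathbb Ee^{az_i}\le e^{C(1+a^2)}$ for all $a\in\mathbb R$.*

*(c) The density of $x_i-x_{i+1}$ at $u\in(0,c)$ is at most $Cu$.*

*Proof.* Taking expectations in (1) gives $\mathbb Ez_i=\tau(\pi_i-\pi_{i-1})$. Let $m$ maximise $\pi_m$, and let $i\le m<j$. Then $\sum_{l=i}^m\mathbb Ez_l\ge0\ge\sum_{l=m+1}^j\mathbb Ez_l$. Because the $x_l$ are ordered, $\mathbb Ex_i\ge-\tau(i+m)/2$ and $\mathbb Ex_j\le-\tau(m+1+j)/2$. Thus $u=x_i-x_j$ has $\mathbb Eu\ge\tau(j-i)/2$.

Remove the factor $1-e^{-u}$ from (2) and renormalise. The new measure, with expectation $\tilde{\mathbb E}$, still satisfies (F1). With $a=\tilde{\mathbb E}u$ we have $\tilde{\mathbb E}(1-e^{-u})\ge(1-e^{-a})/e$, and so
$$\mathbb Eu=\frac{\tilde{\mathbb E}[u(1-e^{-u})]}{\tilde{\mathbb E}(1-e^{-u})}\le\frac{e\min(a,2a^2)}{1-e^{-a}}\le9a .$$
Hence $a\ge\tau(j-i)/18$, and
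$$\mathbb EF(u)=\frac{\tilde{\mathbb E}e^{-u}}{\tilde{\mathbb E}(1-e^{-u})}\le Ce^{\tau-a}.$$
Summing over $i\le m<j$ proves (a). It follows that $|\mathbb Ez_i|\le C$, and (F1) gives (b).

For (c), remove instead the factor with $u=x_i-x_{i+1}$, for any $i$. Then $1/\tilde{\mathbb E}(1-e^{-u})=1+\mathbb EF(u)\le C$ by (a), so $a\ge c$. By (F1), the new density of $u$ is bounded on $(0,a/2)$. Restoring the factor gives (c). $\square$

The martingale part of $z_i$ is $\sqrt2B_i$. By (b) and the first inequality in (F2),
$$\mathbb P\Big(\sup_{s\le t}|z_i(s)|>y\Big)\le C(1+t)e^{-cy^2},\qquad\mathbb E|z_i(t)-z_i(s)|^4\le C|t-s|^2 .\tag{S1}$$
Also $\mathbb E\,c_{i,i+1}^{-2}\le\mathbb Ee^{2(x_i-x_{i+1})}\le C$.

### S2 The walk of the squared loadings

Given the path of $x$, let $I_t$ jump from $i$ to $j$ at rate $c_{ij}(t)$. The pair $(x,I)$ is reversible for the product of $\mu$ and counting measure on $J$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the corresponding inner product and norm, $-\mathcal A$ for the generator, and
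$$\mathcal Q(h)=\mathbb E\Big[\sum_i|\nabla_xh_i|^2+\sum_{i<j}c_{ij}(h_i-h_j)^2\Big],\qquad h_i=h(x,i),$$
for the Dirichlet form. By Itô's formula, a solution of (3) satisfies
$$d(v_i^2)=\sum_jc_{ij}(v_j^2-v_i^2)\,dt+\text{martingale},\tag{S2}$$
also conditionally on $x$. With $\delta_i$ the indicator of the index $i$, it follows that
$$p_t(i,j):=\mathbb E\,O_t(i,j)^2=\langle\delta_i,e^{-t\mathcal A}\delta_j\rangle$$
is a symmetric stochastic matrix.

Put $\bar h_i=\int h_i\,d\mu$. The Poincaré inequality in (F1), and Cauchy–Schwarz with $\mathbb E\,c_{i,i+1}^{-1}\le C$, give
$$\|h-\bar h\|^2\le\tau\mathcal Q(h),\qquad\sum_i(\bar h_{i+1}-\bar h_i)^2\le C\mathcal Q(h).\tag{S3}$$

**Lemma S2.** *If $x(0)\sim\mu$ and $I_0=j$, then for $t\ge1$ and integers $R\ge1$,*
$$\mathbb P\Big(\sup_{s\le t}|I_s-j|>R\Big)\le CR\exp\{-c(R^2/t)^{1/4}\}.$$

*Proof.* We may assume that $R^2/t$ is large. Let $\varphi(y)=\min(|y+\tau j|,\tau R/2)$ and $h(x,i)=\varphi(x_i)$. By (S1), outside an event of probability $CR^2e^{-cR^2}$, we have $|z_j(0)|\le\tau R/4$ and $\sup_{s\le t}|z_{j\pm R}(s)|\le\tau R/2$ whenever $j\pm R\in J$. In that case the ordering of the particles forces $h$ to change by at least $\tau R/4$ if the walk leaves $[j-R,j+R]$.

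Let $d_i$ be the distance from $x_i$ to the interval $\{|y+\tau j|\le\tau R/2\}$, and let $\rho_i=\sum_le^{-|x_i-x_l|/4}$. For $p\ge2$ we have $u^p/\sinh^2(u/2)\le(Cp)^pe^{-u/2}$. Moreover, $h_i\ne h_l$ implies $|x_i-x_l|\ge d_i$. Therefore
$$|\varphi'(x_i)|^p+\sum_lc_{il}|h_i-h_l|^p\le(Cp)^pe^{-d_i/4}\rho_i .$$
Lemma S1(b) gives
$$\sum_i(\mathbb Ee^{-d_i/2})^{1/2}\le CR,\qquad\|\rho_i\|_p\le\sum_l\big(\mathbb Ee^{-|x_i-x_l|/4}\big)^{1/p}\le Cp .$$
Under the reversible measure, the martingale part of $h$ thus has $\mathbb E\langle\mathcal M\rangle_t^{p/2}\le R(Cpt)^{p/2}$, and the jump term in (F2) is at most $tR(Cp)^p$. This measure dominates our initial law. By (F2) and Markov's inequality, $h$ changes by $\tau R/4$ with probability at most $R(Cp^2\sqrt t/R)^p$. Take $p$ to be a small multiple of $(R^2/t)^{1/4}$. $\square$

In particular, for $u\le s$ and uniformly in $J$,
$$p_u(i,j)\le C_s\exp\{-c_s|i-j|^{1/2}\}.\tag{S4}$$

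### S3 Local limits and the proof of Theorem 1

**Proposition S3.** *Let finite intervals $J$ exhaust either $\mathbb N$ or $\mathbb Z$. Then each $x_i^J(\cdot)$ converges locally uniformly in probability, and each $O^J_t(i,j)$ converges in probability. The limiting particles do not collide, and the limiting $O_t$ is orthogonal.*

*Proof.* *Step 1: eigenvalues.* For $J\subset J'$ and $i\in J$, let $\eta_i=z_i^{J'}-z_i^J$. Since $F$ is decreasing,
$$\dot\eta_i=-\frac{\eta_i}\tau+\sum_{j\in J}\hat c_{ij}(\eta_j-\eta_i)+r_i,\qquad r_i=\sum_{j\in J'\setminus J}\operatorname{sgn}(j-i)F(|x^{J'}_i-x^{J'}_j|),$$
with continuous symmetric $\hat c_{ij}\ge0$. Hence $\eta(t)=\int_{-\infty}^te^{-(t-s)/\tau}U(t,s)r(s)\,ds$, where the matrices $U(t,s)$ are doubly stochastic. Consequently $z_i^{[a,b]}(t)$ is nondecreasing in both $a$ and $b$. By Lemma S1(a) we also have
$$\sum_{i\in J}\mathbb E|z_i^{J'}-z_i^J|\le C.\tag{S5}$$

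Monotonicity and Lemma S1(b) give limits $z^{[a,\infty)}$ and $z^{(-\infty,b]}$, which settles the case of $\mathbb N$ at fixed times. For $\mathbb Z$, note that $z_0^{(-\infty,b]}\le z_0^{[a,b]}\le z_0^{[a,\infty)}$. The outer terms converge monotonically to limits $z^-\le z^+$. By shift covariance and (S5),
$$(b-a+1)\,\mathbb E(z^+-z^-)\le\sum_{i=a}^b\mathbb E\big(z_i^{[a,\infty)}-z_i^{(-\infty,b]}\big)\le C .$$
So $z^+=z^-$. By (S1) the convergence is locally uniform in time.

*Step 2: rates.* Let $\chi(u)$ equal $1$ for $u\le\varepsilon$, equal $0$ for $u\ge\sqrt\varepsilon$, and be linear in $\log u$ in between. By Lemma S1(c), the function $\chi(x_i-x_{i+1})$ has squared $L^2$ norm and energy at most $C/\log(1/\varepsilon)$. By (F2), uniformly in $J$,
$$\mathbb P\Big(\inf_{s\le t}(x_i-x_{i+1})(s)\le\varepsilon\Big)\le C_t/\log(1/\varepsilon).$$
So the limit has no collisions, and each $c_{ij}$ converges locally uniformly in probability. The same holds for $\sum_{j\in J}c_{ij}$, whose tail is controlled by (S1).

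*Step 3: the flow.* Let $v$ be the $j$th column of $O^J$. Let $v^R$ solve (3) for $|i-j|\le R$ from the same initial value, with all other coordinates held at zero and the drift coefficient unchanged. Given $x$, the expectations of $(v^R_i)^2$ and of $v_i^Rv_i$ both solve the forward equation of the walk killed outside $[j-R,j+R]$. Hence $\mathbb E|v_t-v_t^R|^2$ is the exit probability of Lemma S2, which is small uniformly in $J$ when $R$ is large.

For fixed $R$, the vector $v^R$ solves a finite linear SDE whose coefficients converge by Step 2, so it converges in probability. Therefore $v_t$ converges too. By (S4), both rows and columns converge in mean square in $\ell^2$, and they remain orthonormal. $\square$

*Proof of Theorem 1.* We begin with a $k\times k$ block and $\Sigma=I$. Let $g_1,g_2,\dots$ be i.i.d. $N(0,I_k)$, independent of the Brownian motions. Let $G$ have rows $g_1,\dots,g_n$, and put $S=G^TG/n$. Then $GS^{-1/2}$ is distributed as the first $k$ columns of $\sqrt n$ times a Haar matrix. By (4),
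$$Y^n_t=S^{-1/2}\widehat Y_tS^{-1/2},\qquad\widehat Y_t=\frac1{\kappa_n}\sum_{i\le n}e^{x_i(t)}g_i(t)g_i(t)^T,\qquad g_i(t)=\sum_jO_t(i,j)g_j .\tag{S6}$$
Each term converges by Proposition S3. Since $\mathbb Ee^{x_i}\le Ce^{-\tau i}$ and $S\to I$, the matrix $Y_t^n$ converges in probability to (5).

For each fixed $m\le n$ we have $\widehat Y\ge\kappa_n^{-1}e^{x_m}\sum_{i\le m}g_ig_i^T$, and a Wishart matrix has inverse moments of order $p$ once $m$ is large. Thus, for each $p$ and all large $n$, the norms of
$$\widehat Y^{\pm1},\qquad(Y^n)^{\pm1},\qquad S^{\pm1},\qquad\sqrt n\,(S-I)$$
are bounded in $L^p$. We use these bounds freely below.

The gradient of $v^TPv$ has AI norm $v^TPv$. So (F2) gives $\mathbb E\|Y^n_t-Y^n_s\|^4\le C|t-s|^2$, which yields tightness, and also $\mathbb E\sup_{s\le t}\|Y^n_s\|\le C_t$. Conjugating by $\Sigma^{1/2}$ gives convergence of the blocks for any mean.

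Now let $\Sigma$ act on $\ell^2$, and let $E_k$ be the projection on the first $k$ coordinates. The process $X^n(a,a)$ has the law of $\Sigma(a,a)$ times the $1\times1$ block with unit mean. Hence
$$\mathbb E\sup_{s\le t}\operatorname{tr}\big((I-E_k)X^n_s\big)\le C_t\sum_{a>k}\Sigma(a,a).$$
For positive $X$ we have $\|X-E_kXE_k\|_1\le2\{\operatorname{tr}X\cdot\operatorname{tr}((I-E_k)X)\}^{1/2}$. The blocks therefore approximate $X^n$ uniformly in large $n$, which proves (i).

Stationarity, reversibility and continuity pass to the limit. The mean and the rule for $RX^\Sigma R^*$ are read off from (5). That rule extends the other properties to every $\Sigma$. $\square$

### S4 The return probability

From now on $J=\{1,\dots,n\}$. By Proposition S3, $p_s(i,i+m)$ tends to a limit $p^\infty_s(m)$ as $i\to\infty$ and $n-i\to\infty$. Define
$$D_s=\frac1{2s}\sum_{m\in\mathbb Z}m^2p_s^\infty(m),\qquad D=\lim_{s\to\infty}D_s .\tag{S7}$$
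Lemma S2 gives $D_s\le C\log^4s$ for $s\ge2$.

**Proposition S4.** *The limit $D$ exists and lies in $(0,\infty)$. If $N\to\infty$ and $n/N\to L\in(0,\infty]$, then for every $t>0$,*
$$N\,p_{N^2t}(1,1)\to L^{-1}+\mathcal K_L(Dt).$$

*Proof.* Fix $\alpha>0$ and let $h=N^{-1}(\alpha N^{-2}+\mathcal A)^{-1}\delta_1$. Then $\bar h_1=\int_0^\infty e^{-\alpha t}Np_{N^2t}(1,1)\,dt$. For $\psi$ in the domain of $\mathcal A$,
$$\frac\alpha N\langle h,\psi\rangle+N\langle h,\mathcal A\psi\rangle=\bar\psi_1 .\tag{S8}$$
Take $\psi=h$. The one-dimensional Sobolev inequality and (S3) give
$$\bar h_1^2\le C\big(N^{-1}\|h\|^2+N\mathcal Q(h)\big)\le C\bar h_1 ,$$
with $C$ depending on $\alpha$ and $L$. So $N^{-1}\|h\|^2$ and $N\mathcal Q(h)$ are bounded. Along a subsequence, the linear interpolations of $i/N\mapsto\bar h_i$ converge locally uniformly, and their derivatives weakly in $L^2$, to some $H\in H^1(0,L)$.

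Let $\varphi\in C_c^\infty[0,\infty)$ and $\phi_i=\varphi(i/N)$. The function $\phi$ need not have finite energy, so we smooth it. For fixed $s\ge2$ put
$$\psi=\frac1s\int_0^se^{-u\mathcal A}\phi\,du,\qquad\text{so that}\qquad\mathcal A\psi=\mathcal A_s\phi,\quad\mathcal A_s:=\frac{1-e^{-s\mathcal A}}s .$$
Since $\bar h$ and $\phi$ do not depend on $x$,
$$N\langle\bar h,\mathcal A_s\phi\rangle=\frac1{2s}\sum_{m\ne0}m^2\cdot\frac1N\sum_ip_s(i,i+m)\,\frac{\phi_{i+m}-\phi_i}{m/N}\cdot\frac{\bar h_{i+m}-\bar h_i}{m/N}.$$
Fix $m$ and regard the three factors in the inner sum as step functions of $i/N$. The product of the first two converges in $L^2$ to $p_s^\infty(m)\varphi'\mathbf 1_{(0,L)}$, and the third converges weakly to $H'$. The sum over $m$ is dominated, by (S4). Hence
$$N\langle\bar h,\mathcal A_s\phi\rangle\to D_s\int_0^LH'\varphi',\qquad\text{and likewise}\qquad N\langle\phi,\mathcal A_s\phi\rangle\to D_s\int_0^L\varphi'^2 .$$
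Because $0\le\mathcal A_s\le1/s$, the first inequality in (S3) gives
$$N|\langle h-\bar h,\mathcal A_s\phi\rangle|\le\big(\tau N\mathcal Q(h)\big)^{1/2}\big(N\langle\phi,\mathcal A_s\phi\rangle/s\big)^{1/2}.$$
Also $\|\psi-\phi\|^2\le s\langle\phi,\mathcal A_s\phi\rangle\to0$, and $\bar\psi_1\to\varphi(0)$ by (S4). Letting $N\to\infty$ in (S8), we obtain
$$\Big|\alpha\int_0^LH\varphi+D_s\int_0^LH'\varphi'-\varphi(0)\Big|\le C_\varphi\sqrt{D_s/s}\,.\tag{S9}$$

The right side tends to zero as $s\to\infty$. No $L^2$ function represents evaluation at $0$, so there is a $\varphi$ with $\alpha\int H\varphi\ne\varphi(0)$. For this $\varphi$, (S9) shows that $D_s\int H'\varphi'$ has a finite nonzero limit. Hence $D_s\to D\in(0,\infty)$, and
$$\alpha\int_0^LH\varphi+D\int_0^LH'\varphi'=\varphi(0)\qquad\text{for all }\varphi .$$
This determines $H$ as the Green function of $\alpha-D\partial^2$ with Neumann conditions and pole at $0$. So the whole sequence converges, and
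$$\bar h_1\to H(0)=\int_0^\infty e^{-\alpha t}\{L^{-1}+\mathcal K_L(Dt)\}\,dt .$$
By the spectral theorem $p_t(1,1)$ is nonincreasing in $t$. Convergence of the Laplace transforms therefore implies pointwise convergence. $\square$

### S5 Nonlinear statistics and the proof of Theorem 2

Replacing $f$ by $f(\Sigma^{1/2}\cdot\Sigma^{1/2})$, we take $\Sigma=I$. The process $(x(t),O_tG)$ is reversible for the product of $\mu$ and the standard Gaussian measure. Let $\mathcal L$ be its generator. Its Dirichlet form is
$$\mathcal E(u)=\mathbb E\Big[|\nabla_xu|^2+\frac12\sum_{i<j}c_{ij}(\mathcal R_{ij}u)^2\Big],\qquad\mathcal R_{ij}=g_j\cdot\nabla_{g_i}-g_i\cdot\nabla_{g_j}.$$
For $r=r(x,G)$ define the norms
$$|r|_t=\|e^{t\mathcal L/2}r\|_2,\qquad[r]_t^2=\mathbb E\big[r\,(t^{-1}-\mathcal L)^{-1}r\big]=\sup_u\big\{2\mathbb E[ru]-t^{-1}\mathbb Eu^2-\mathcal E(u)\big\}.$$
For centred $r$, the autocovariance at lag $t$ is $|r|_t^2$. The spectral theorem gives
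$$t\,|r|_t^2\le[r]_t^2\le t\|r\|_2^2,\qquad\mathbb E\Big(\int_0^tr(x(s),O_sG)\,ds\Big)^2\le3t\,[r]_t^2 .\tag{S10}$$

We first bound the cost of rotating the rows of $G$. Write $\|\cdot\|_G$ for the $L^2$ norm in $G$ with $x$ fixed. Let $\Gamma$ be a product of rotations in the planes $(i,i+1)$ with $i<b$, each plane being used at most $m$ times. Rotations preserve the Gaussian measure, so telescoping gives $\|u-u\circ\Gamma^{-1}\|_G\le\pi m\sum_{i<b}\|\mathcal R_{i,i+1}u\|_G$. By Cauchy–Schwarz,
$$\big(\mathbb E[(\zeta-\zeta\circ\Gamma)u]\big)^2\le2\pi^2m^2\,\mathbb E\Big[\|\zeta\|_G^2\sum_{i<b}c_{i,i+1}^{-1}\Big]\,\mathcal E(u).$$
Hence
$$[\zeta-\zeta\circ\Gamma]_t^2\le Cm^2b\,\big(\mathbb E\|\zeta\|_G^4\big)^{1/2}.\tag{S11}$$
For symmetric $A$ put $q_i^A=\operatorname{tr}\{A(g_ig_i^T-I)\}$. Using $i-1$ quarter turns in (S11) gives
$$[q_i^A-q_1^A]_t^2\le Ci\|A\|_F^2 .\tag{S12}$$

**Proposition S5.** *Let $f$ be $C^1$, with $f$ and $f'$ bounded by a polynomial in $\|P\|+\|P^{-1}\|$. Put $\hat f=f(\widehat Y)$ and $A_n=\frac12\sum_i\mathbb E[\hat f\,(g_ig_i^T-I)]$. For large $t\le C_0n^2$,*
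$$\big[\hat f-\mathbb E\hat f-q_1^{A_n}\big]_t^2\le Ct^{1/3}\log^3t .$$

*Proof.* Let $f_m=\mathbb E[\hat f\mid x,g_1,\dots,g_m]$. We have $\nabla_{g_i}\hat f=2\kappa_n^{-1}e^{x_i}f'(\widehat Y)g_i$, so the Gaussian Poincaré inequality gives $\|\hat f-f_m\|_2\le Ce^{-\tau m}$. Take $m=\lceil\tau^{-1}\log t\rceil$. Then $[\hat f-f_m]_t\le C$.

Expand $f_m$ in Hermite polynomials. It is even in each $g_i$, so
$$f_m=f_0(x)+\sum_{i\le m}q_i^{H_i(x)}+\zeta,\qquad H_i(x)=\tfrac12\mathbb E[\hat f\,(g_ig_i^T-I)\mid x],$$
where $\zeta$ contains only terms of degree at least four.

Let $\bar H_i=\mathbb EH_i$. The function $f_0-\mathbb E\hat f+\sum_{i\le m}q_i^{H_i-\bar H_i}$ has $L^2$ norm at most $\|\hat f\|_2$, and for each $G$ it has mean zero in $x$. By the Poincaré inequality in (F1), its $[\cdot]_t$ norm is bounded. Next, $\|\bar H_i\|_F\le C\|\hat f-f_{i-1}\|_2\le Ce^{-\tau i}$. So (S10) and (S12) give
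$$\Big[\sum_{i\le m}q_i^{\bar H_i}-q_1^{A_n}\Big]_t\le C\sum_i\sqrt i\,e^{-\tau i}+C\sqrt t\,e^{-\tau m}\le C .$$

It remains to bound $\zeta$. Let $\ell=\lceil t^{1/3}\rceil$, so that $m\ell\le n$, and split $\{1,\dots,m\ell\}$ into blocks $\Lambda_1,\dots,\Lambda_m$ of size $\ell$. For signs $\epsilon\in\{\pm1\}^{m\ell}$, let $\zeta_\epsilon$ be $\zeta$ with each $g_a$ replaced by $\ell^{-1/2}\sum_{i\in\Lambda_a}\epsilon_ig_i$.

This substitution is an $m\times m\ell$ matrix with orthonormal rows. Reducing it to $[I_m\ 0]$ by Givens rotations, one row at a time, uses each adjacent plane at most $m$ times. So (S11) gives $[\zeta-\zeta_\epsilon]_t^2\le Cm^3\ell$.

Let $\bar\zeta$ be the average of $\zeta_\epsilon$ over all $\epsilon$. For independent uniform $\epsilon,\epsilon'$, the two substitutes for $g_a$ have correlation $\rho_a=\ell^{-1}\sum_{i\in\Lambda_a}\epsilon_i\epsilon_i'$. By Mehler's formula,
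$$\|\bar\zeta\|_2^2\le\|\zeta\|_2^2\ \mathbb E\max_a\rho_a^4\le Cm/\ell^2 .$$
Altogether $[\zeta]_t^2\le Cm^3\ell+Ctm/\ell^2$, which is the stated bound. $\square$

*Proof of Theorem 2.* First let $n$ be finite. It suffices to treat sequences with $t\to\infty$ and $n/\sqrt t\to L\in(0,\infty]$. Put $\Phi(P)=\frac12\{Pf'(P)+f'(P)P\}$. Gaussian integration by parts gives $A_n=\mathbb E\Phi(\widehat Y)$. This converges to $\mathbb E\Phi(Y_0^\infty)=m_f'(I)$, so $\|A_n\|_F^2\to a_f$. Conditioning on the flow shows that
$$\mathbb E\big[q_i^A(O_tG)\,q_j^A(G)\big]=2\|A\|_F^2\,p_t(i,j).\tag{S13}$$

By (S6) and Taylor's formula, with an error of order $1/n$ in $L^2$,
$$f(Y^n)=\hat f-\operatorname{tr}\{(S-I)A_n\}-\operatorname{tr}\{(S-I)(\Phi(\widehat Y)-A_n)\}+O(1/n).$$
The matrix $S$ is conserved by the flow. So the $|\cdot|_t$ norm of the third term is at most
$$Cn^{-1/2}\,\big\|e^{t\mathcal L/2}(\Phi(\widehat Y)-A_n)\big\|_4 .$$
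Apply Proposition S5, (S10), (S13) and Proposition S4 to the entries of $\Phi$. They show that $e^{t\mathcal L/2}(\Phi(\widehat Y)-A_n)\to0$ in $L^2$. It is bounded in $L^8$, so it also tends to zero in $L^4$. The third term therefore has norm $o(t^{-1/4})$.

The second term is $-n^{-1}\sum_iq_i^{A_n}$. Applying Proposition S5 and (S10) to $\hat f$, we conclude that
$$f(Y^n)-\mathbb Ef(Y^n)=q_1^{A_n}-\frac1n\sum_iq_i^{A_n}+r,\qquad|r|_t=o(t^{-1/4}).$$
By (S13), the main term has squared $|\cdot|_t$ norm $2\|A_n\|_F^2\{p_t(1,1)-1/n\}$. Now use Proposition S4 with $N=\sqrt t$, together with $\sqrt t\,\mathcal K_n(Dt)=\mathcal K_{n/\sqrt t}(D)$.

For fixed $t$, the covariance and $\mathcal K_n(Dt)$ both converge as $n\to\infty$. So the uniform estimate extends to $n=\infty$. $\square$

Since $\mathcal K_n\le\mathcal K_\infty$, we also obtain, for large $n$ and $t\le n^2$,
$$0\le\operatorname{Cov}\big(f(Y_0^n),f(Y_t^n)\big)\le C(1+t)^{-1/2}.\tag{S14}$$

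### S6 Gaussian fluctuations and the proof of Theorem 3

Given the flow, time integrals of the $q_i^A$ are Gaussian quadratic forms. The next lemma shows that their conditional variances are asymptotically deterministic.

**Lemma S6.** *Let $\Psi_t=\sum_{i,j\le\ell}O_t(i,j)^2$. If $N\to\infty$, $\ell=O(N)$, $t=O(N^2)$ and $n>\ell$, then $\operatorname{Var}\Psi_t=o(N^2)$.*

*Proof.* Recall that $E_b$ projects on the indices $\le b$. Put $K_u=O_uE_\ell O_u^T$. It is a projection of rank $\ell$, and $\Psi_t=\operatorname{tr}(E_\ell K_t)$. Fix $s\ge1$.

*Step 1: the current across a bond is almost local.* Let $O$ be the flow over a time interval $[u,u']$ of length at most $s$. Then $\operatorname{tr}(E_bK_{u'})-\operatorname{tr}(E_bK_u)=\operatorname{tr}(K_uV_b)$, where $V_b=O^TE_bO-E_b$ has entries
$$V_b(i,j)=\sum_aO(a,i)\big(\mathbf 1_{a\le b}-\mathbf 1_{j\le b}\big)O(a,j).$$
Write $\|V\|_*=\sum_{i,j}\|V(i,j)\|_2$. The entries of $K_u$ are bounded by one, so $\|\operatorname{tr}(K_uV)\|_2\le\|V\|_*$.

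The term indexed by $(a,i,j)$ has $L^2$ norm at most $\{p_{u'-u}(a,i)\,p_{u'-u}(a,j)\}^{1/4}$. It vanishes unless $a$ and $j$ lie on opposite sides of $b$. By (S4) these bounds are summable, and $\|V_b\|_*\le C_s$. In particular, we may assume that $t=ms$ for an integer $m$, and from now on $u'=u+s$.

Let $V_b^R$ be the same matrix for the system on $[b-R,b+R]$. By Proposition S3, shift covariance and dominated convergence, for each $\eta>0$ there is an $R$ such that
$$\|V_b-V_b^R\|_*\le\eta\qquad\text{for }R<b\le n-R.$$
Let $\mathfrak F_u$ be generated by all Brownian increments up to time $u$. When $|b-b'|>2R$, the matrices $V_b^R$ and $V_{b'}^R$ use disjoint sets of Brownian motions, so they are independent given $\mathfrak F_u$. Separate the approximation errors, the local terms and the at most $2R$ boundary terms. For deterministic $a_b$ this gives
$$\mathbb E\operatorname{Var}\Big(\sum_ba_b\operatorname{tr}(E_bK_{u+s})\,\Big|\,\mathfrak F_u\Big)\le3\eta^2\Big(\sum_b|a_b|\Big)^2+C_{s,\eta}\sum_ba_b^2 .\tag{S15}$$

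*Step 2: monotonicity.* Given the path of $x$, let $h$ solve the backward equation of the walk. In reversed time, the differences $h_b-h_{b+1}$ solve a linear system. In the $b$th equation, the coefficient of the $b'$th difference is
$$\sum_{j>b'}(c_{b+1,j}-c_{bj})\ \text{ if }b'>b,\qquad\sum_{j\le b'}(c_{bj}-c_{b+1,j})\ \text{ if }b'<b .$$
Both are nonnegative, because $c_{ij}$ decreases with $|x_i-x_j|$. So $e^{-u\mathcal A}$ preserves functions that are nonincreasing in $i$.

*Step 3: a martingale.* For $0\le l\le m$ put
$$h^l=e^{-(t-ls)\mathcal A}\mathbf 1_{\{i\le\ell\}},\qquad Z_l=\sum_ih^l(x(ls),i)\,K_{ls}(i,i).$$
By (S2), $Z_l$ is an $\mathfrak F_{ls}$-martingale, and $Z_m=\Psi_t$. The energy decreases along the semigroup and its time integral is at most $\ell/2$. Thus
$$\sum_{l<m}\mathcal Q(h^l)\le\ell/(2s).$$

Let $\bar Z_l$ be $Z_l$ with $h^l$ replaced by $\bar h^l$. Then $\bar Z_0$ is deterministic and $\bar Z_m=Z_m$. Since $\sum_iK_u(i,i)^2\le\ell$, Cauchy–Schwarz and (S3) give
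$$\sum_l\mathbb E(Z_l-\bar Z_l)^2\le\tau\ell^2/(2s).$$
Summation by parts gives $\bar Z_l=\text{const}+\sum_ba_b^l\operatorname{tr}(E_bK_{ls})$, where $a_b^l=\bar h^l_b-\bar h^l_{b+1}$. By Step 2, $\sum_b|a^l_b|\le1$. By (S3), $\sum_{l,b}(a_b^l)^2\le C\ell$. Summing the variances of the martingale increments and using (S15), we obtain
$$\operatorname{Var}\Psi_t\le\frac{\tau\ell^2}s+\frac{6\eta^2t}s+C_{s,\eta}\,\ell .$$
Divide by $N^2$, let $N\to\infty$, and then let $s\to\infty$. $\square$

*Proof of Theorem 3.* We may take $n$ finite, since the case $n=\infty$ then follows from Theorem 1 by a diagonal argument. By (S14), an increment of the rescaled integral over an interval of length $u$ has second moment at most $Cu^{3/2}$ on compact time sets. This gives tightness. By Theorem 2 and dominated convergence, that second moment tends to
$$2\int_0^u(u-v)\frac{2a_f}{\sqrt{\pi Dv}}\,dv=\frac{16a_f}{3\sqrt{\pi D}}\,u^{3/2}.$$
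It remains to prove asymptotic normality of
$$\Theta=T^{1/4}\int a(u)\{f(Y^n_{Tu})-\mathbb Ef(Y_0^n)\}\,du$$
for each step function $a$ with bounded support.

Fix $\varepsilon>0$ and let $\ell=\lceil\varepsilon\sqrt T\rceil$. Let $\Theta_\varepsilon$ be $\Theta$ with the centred statistic replaced by $\ell^{-1}\sum_{i\le\ell}q_i^{A_n}$. The bound $\|f(Y^n)-\hat f\|_2\le Cn^{-1/2}$, Proposition S5, (S12) and (S10) give
$$\mathbb E(\Theta-\Theta_\varepsilon)^2\le C\big(\sqrt T/n+T^{-1/6}\log^3T+\varepsilon\big).$$
Moreover,
$$\Theta_\varepsilon=\operatorname{tr}\{A_n(G^TWG-(\operatorname{tr}W)I)\},\qquad W=\frac{T^{1/4}}\ell\int a(u)\,O_{Tu}^TE_\ell O_{Tu}\,du .$$
Given the flow, $\Theta_\varepsilon$ is a weighted sum of independent centred $\chi^2_1$ variables. Its largest weight is $O(T^{-1/4}/\varepsilon)$ in absolute value, and its variance is $2\|A_n\|_F^2\operatorname{tr}W^2$.

Now $\operatorname{tr}W^2$ is $\sqrt T\ell^{-2}$ times the integral of $a(u)a(u')$ against variables with values in $[0,\ell]$. By stationarity, each of them has the law of $\Psi_{T|u-u'|}$. So $\operatorname{tr}W^2$ is bounded, and its variance tends to zero by Lemma S6. Hence
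$$\mathbb Ee^{i\Theta_\varepsilon}-\exp(-\tfrac12\operatorname{Var}\Theta_\varepsilon)\to0 .$$
Letting $\varepsilon\to0$ gives the same for $\Theta$. $\square$

### S7 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* (i) By equivariance take $\Sigma=I$. Conditional independence gives $\mathbb E\|\widehat\Sigma-T^{-1}\sum_jY^n_j\|_F^2\le C/T$. Applying (S14) to the entries gives $\mathbb E\|T^{-1}\sum_jY^n_j-I\|_F^2\le CT^{-1/2}$.

(ii) By (4) and (5),
$$Y_t^n=\frac1{\kappa_n}\sum_ie^{x_i(t)}w_i(t)w_i(t)^T,\qquad w_i(t)=\sum_jO_t(i,j)\,\Sigma^{1/2}w_j .$$
Here $w_j$ consists of the first $k$ coordinates of $u_j$ if $n<\infty$, while $w_j=g_j$ and $\kappa_\infty=\kappa$ if $n=\infty$. In both cases $\mathbb Ew_jw_l^T$ equals $I$ for $j=l$ and $0$ otherwise.

Let $R=\lceil\beta\sqrt T\log^2T\rceil$, with $\beta$ to be chosen. Define $\widetilde Y_t$ by keeping only the terms $j\le R$ in $w_i(t)$, and let $\widetilde{\mathbb P}_\Sigma$ be the law of returns generated from $\widetilde Y$.

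The distance $\|\mathbb P_\Sigma-\widetilde{\mathbb P}_\Sigma\|_{\rm TV}$ does not depend on $\Sigma$, so take $\Sigma=I$ to bound it. Conditioning on $(x,O)$ and using Cauchy–Schwarz,
$$\mathbb E\|Y^n_t-\widetilde Y_t\|_F\le C\sum_ie^{-\tau i}\Big(\sum_{j>R}p_t(i,j)\Big)^{1/2}.$$
Use Lemma S2 for $i\le R/2$ and the trivial bound for $i>R/2$. If $\beta$ is large, the right side is at most $CT^{-2b-4}$ at every observation time.

By Pinsker's inequality, the total variation distance between $N(0,Y)$ and $N(0,\widetilde Y)$ is at most $C\min(1,\|Y^{-1}\|\|Y-\widetilde Y\|_F)$. Bound the minimum by the square root of its second argument, apply Cauchy–Schwarz, and sum over the $\nu T$ returns. This gives
$$\|\mathbb P_\Sigma-\widetilde{\mathbb P}_\Sigma\|_{\rm TV}\le C\nu T\cdot T^{-b-2}\to0 .$$

Under $\widetilde{\mathbb P}_\Sigma$, the parameter enters only through $(\Sigma^{1/2}w_j)_{j\le R}$. For fixed $k$ and $R/n\to0$, an $R\times k$ corner of $\sqrt n$ times a Haar orthogonal matrix is at total variation distance $o(1)$ from a standard Gaussian matrix [9]. Pinsker's inequality for $R$ independent Gaussian vectors then gives
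$$\|\widetilde{\mathbb P}_{\Sigma_T}-\widetilde{\mathbb P}_{\Sigma_T'}\|_{\rm TV}\le C\sqrt R\,d_{\rm AI}(\Sigma_T,\Sigma_T')+o(1)\to0 .\qquad\square$$

*Proof of Corollary 1.* Fix an integer $m$. For large $T$, choose $m$ points on a geodesic in $\mathcal U$ with spacing $3\varepsilon_T$. The balls of radius $\varepsilon_T$ around them are disjoint, so their $\Pi_T$-masses sum to at most one. By Theorem 4(ii), the $m$ laws of the data differ by $o(1)$ in total variation. The infimum is therefore at most $1/m+o(1)$, and $m$ is arbitrary. $\square$
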